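\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,a4wide}
\numberwithin{equation}{section}
\newcommand{\mC}{\mathbb{C}}
\newcommand{\mD}{\mathbb{D}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mS}{\mathbb{S}}
\newcommand{\mT}{\mathbb{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Gr}{\mathrm{Gr}}
\newcommand{\opt}{\mu_{\mathrm{opt}}}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\re}{Re}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title[Uniformly continuous robust stabilization]{Uniformly continuous robust stabilization in the $\nu$-metric, and a H\"older corona theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

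\begin{abstract}
We ask when a controller, with stability margin bounded below, can be chosen as a uniformly continuous function of the plant in the $\nu$-metric for $H^\infty$. Let $K$ be a connected compact subset of the Grassmannian containing the graph of the zero plant. We consider the strictly causal plants whose graphs, at all points of the disk, lie in a neighbourhood of $K$. Such a choice exists for some neighbourhood if and only if there is a strictly plurisubharmonic function near $K$, and it can then be made H\"older continuous of exponent $1/2$. The same construction strengthens Carleson's corona theorem: for data of a fixed matrix size with fixed upper and lower bounds, the B\'ezout equation has a bounded solution operator which is $1/2$-H\"older continuous in the supremum norm.
\end{abstract}
\maketitle

\section{Introduction}

This article is about the dependence of a robustly stabilizing controller on the plant, for linear systems whose transfer functions need not be rational. Background on such systems can be found in \cite{CZ}, and on robust control in \cite{VinB}.

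Let $H^\infty$ be the complex algebra of bounded holomorphic functions on the unit disk $\mD$. A $p\times m$ plant $P$ and an $m\times p$ controller $C$ are matrices over its field of fractions. One says that $C$ stabilizes $P$ if
\[
H(P,C):=\begin{bmatrix}P\\ I\end{bmatrix}(I-CP)^{-1}\begin{bmatrix}-C& I\end{bmatrix}
\]
has entries in $H^\infty$. The stability margin $\mu_{P,C}$ is then $\|H(P,C)\|_\infty^{-1}$, and it is $0$ otherwise. We put $\opt(P):=\sup_C\mu_{P,C}$.

Vinnicombe \cite{Vin93} introduced the $\nu$-metric $d_\nu$ to measure how far a rational plant may move while the controller is kept fixed. An abstract version was given in \cite{BS12}, and a version for $H^\infty$ in \cite{Sas12}. Frentz and Sasane \cite{FS12} connected the two by means of an algebra of functions on shrinking annuli.

In practice the controller is computed from the model, and so it moves when the model does. By a \emph{design} on a set of plants we mean a map $\Phi$ from that set to controllers whose \emph{margin} $\inf_P\mu_{P,\Phi(P)}$ is positive. One would like a given accuracy in the model to determine the controller to a given accuracy, whatever the order of the model. So we ask: when is there a design which is uniformly continuous for $d_\nu$?

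Continuity properties of optimal and suboptimal $H^\infty$ solutions were studied in \cite{Smi90,WZ90}. Controllers given by a holomorphic formula in the frequency and the value of an unknown subsystem were studied in \cite{Hel01}. The closest result to ours is due to Treil and Wick \cite{TW12}, who showed that corona solutions can be made continuous, or smooth, in a parameter ranging over a compact set. Their proof uses a partition of unity on that set, and the estimates depend on the set. It gives no modulus of continuity valid for all data at once.

As in \cite{FS12}, one has to look at the plant inside the disk. A stabilizable plant has a graph $E_P(z)$ at each $z\in\mD$, which is a point of the Grassmannian $\Gr$ of $m$-dimensional subspaces of $\mC^{p+m}$. We call $P$ \emph{strictly causal} if $P(0)=0$, that is, if $E_P(0)=E_0:=\{0\}\oplus\mC^m$. For $U\subset\Gr$, let $\mS_0(U)$ be the set of strictly causal stabilizable plants with $E_P(\mD)\subset U$. Our main result, Theorem~\ref{main}, says that for a connected compact set $K\subset\Gr$ containing $E_0$, the following are equivalent.

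\begin{itemize}
\item[(C1)] There is a smooth strictly plurisubharmonic function on a neighbourhood of $K$.
\item[(C2)] For some open $U\supset K$, there are a design $\Phi$ on $\mS_0(U)$ and a constant $c$ with
\[
d_\nu(\Phi(P_1),\Phi(P_2))\le c\,d_\nu(P_1,P_2)^{1/2},\qquad P_1,P_2\in\mS_0(U).
\]
\item[(C3)] For some open $U\supset K$, $\opt$ is bounded away from $0$ on $\mS_0(U)$.
\item[(C4)] For some open $U\supset K$ and some $\mu_0<1$, there is a uniformly continuous design on the rational plants $P\in\mS_0(U)$ with $\opt(P)>\mu_0$.
\end{itemize}

Thus if these plants can be stabilized one by one with a common margin, then after shrinking $U$ and lowering the margin, it can be done H\"older continuously. If they cannot, then discarding the plants that are hard to stabilize does not help. In particular, for no $\mu_0<1$ is there a uniformly continuous design on all plants with $\opt>\mu_0$.

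The main work lies in (C1)$\Rightarrow$(C2). The construction also gives Theorem~\ref{corona}: for fixed $n,m$ and $\delta>0$, the matrices $G\in(H^\infty)^{n\times m}$ with $\delta^2I\le G^*G\le I$ in $\mD$ have uniformly bounded left inverses $L_G$ over $H^\infty$ such that
\[
\|L_{G_1}-L_{G_2}\|_\infty\le c\,\|G_1-G_2\|_\infty^{1/2}.
\]

Several ingredients come from earlier work. The implication (C1)$\Rightarrow$(C3) follows from the theorem on analytic projections in \cite{TW09}. Solving the corona problem along Brownian paths is due to Varopoulos \cite{Var80}, and the exponential damping in Sections~4 and~5 is modelled on Jones' formula \cite{Jon83}. Averaging relays over their thresholds is a standard device in the theory of hysteresis \cite{KP89}, and breaking ties by a random linear functional is the idea of the isolation lemma \cite{MVV87}. What we add is a way of switching between local solutions whose average is stable under uniform perturbations of the path, however often the path oscillates.

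The article is arranged as follows:
\begin{enumerate}
\item Section~2 fixes notation and compares several distances.
\item Section~3 proves a stability estimate for relays with random parameters.
\item Section~4 constructs H\"older continuous families of holomorphic idempotents, and deduces the corona theorem just stated.
\item Section~5 contains a lemma needed for (C4)$\Rightarrow$(C1).
\item Section~6 proves the equivalence of (C1)--(C4).
\item Section~7 gives examples, and compares designs based on the plant with designs based on its coprime factors.
\end{enumerate}

\section{Notation}

We write $|\cdot|$ for Euclidean norms and the induced operator norms, and $\int$ for integration over the unit circle $\mT$ with normalized measure. The letter $c$ denotes constants which may change from line to line. Put $n:=p+m$. For an injective matrix $G$, let $G^+:=(G^*G)^{-1}G^*$. The distance on $\Gr$ is
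\[
\gap(E_1,E_2):=\max\{\dist(x,E_2):x\in E_1,\ |x|=1\},
\]
which equals the norm of the difference of the orthogonal projections.

Every stabilizable plant has normalized coprime factorizations $P=ND^{-1}=\widetilde D^{-1}\widetilde N$; see \cite[Remark~3.13]{Sas12}. This means that
\[
G:=\begin{bmatrix}N\\ D\end{bmatrix}\quad\text{and}\quad\widetilde G:=\begin{bmatrix}-\widetilde D&\widetilde N\end{bmatrix}
\]
are left and right invertible over $H^\infty$, respectively, and that $G^*G=I$ and $\widetilde G\widetilde G^*=I$. As in the example in \cite[Section~6]{FS12}, the last two identities are understood almost everywhere on $\mT$. We set $E_P(z):=\ran G(z)$, and
\begin{align*}
\kappa(P_1,P_2)&:=\|\widetilde G_2G_1\|_\infty=\operatorname*{ess\,sup}_{\mT}\,\gap(E_{P_1},E_{P_2}),\\
d_\infty(P_1,P_2)&:=\sup_{\mD}\,\gap(E_{P_1},E_{P_2}).
\end{align*}
Following \cite{FS12}, $d_\nu(P_1,P_2):=\kappa(P_1,P_2)$ if $\det(G_1^*G_2)$ is bounded away from $0$ on some annulus $r<|z|<1$ and has winding number $0$ there. Otherwise $d_\nu(P_1,P_2):=1$. We use only this formula, and never the triangle inequality for $d_\nu$.

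If $C$ stabilizes $P$, then $H(P,C)(z)$ is an idempotent with range $E_P(z)$. Its kernel is $E_C(z)$, with the two blocks of coordinates interchanged.

\begin{lemma}\label{basic}
{\rm(i)} $\kappa\le d_\nu\le d_\infty$.

{\rm(ii)} If $C_i$ stabilizes $P_i$ and $H_i:=H(P_i,C_i)$ has norm at most $M$, $i=1,2$, then
\begin{align*}
d_\infty(P_1,P_2)&\le M^2\kappa(P_1,P_2),\\
d_\infty(C_1,C_2)&\le\|H_1-H_2\|_\infty\le M^2\big(\kappa(P_1,P_2)+\kappa(C_1,C_2)\big).
\end{align*}

{\rm(iii)} Let $P$ be stabilizable and strictly causal. Every idempotent $\Pi\in(H^\infty)^{n\times n}$ with $\ran\Pi(z)=E_P(z)$ in $\mD$ equals $H(P,C)$ for some $C$.
\end{lemma}

\begin{proof}
(i) The first inequality holds since $\kappa\le1$. If $d_\infty(P_1,P_2)<1$, then $\det(G_1^*G_2)$ is bounded away from $0$ on the whole disk. Its winding number is then $0$, and so $d_\nu=\kappa\le d_\infty$.

(ii) Recall that $|I-H|=|H|$ for idempotents $H\ne0,I$. Hence
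\[
|(I-H_2)H_1|\le M^2\kappa(P_1,P_2),\qquad |H_2(I-H_1)|\le M^2\kappa(C_1,C_2)
\]
on $\mT$, and so in $\mD$. The difference of these two products is $H_1-H_2$. It remains to note that $\dist(x,\ran H_2)\le|(I-H_2)H_1x|$ for $x\in\ran H_1$, while $\dist(x,\ker H_2)\le|(H_2-H_1)x|$ for $x\in\ker H_1$.

(iii) If $L$ is a left inverse of $G$ over $H^\infty$ and $[X\ \,Y]:=L\Pi$, then $\Pi=G[X\ \,Y]$ and $XN+YD=I$. Since $N(0)=0$, the matrix $Y(0)$ is invertible. Take $C:=-Y^{-1}X$.
\end{proof}

\section{Relays with random parameters}

A \emph{relay} has thresholds $\alpha<\beta$ and a continuous real input $(I_t)_{0\le t\le T}$. It is \emph{on} (in state $1$) at time $t$ if there is $u\le t$ with $I_u\ge\beta$ and $I>\alpha$ on $[u,t]$. Otherwise it is \emph{off} (in state $0$). The state is right continuous and changes finitely often in $(0,T]$. The input equals $\beta$ when the relay switches on, and $\alpha$ when it switches off.

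Let $x,\tilde x$ be continuous paths on $[0,T]$ in the closed unit ball of $\mR^d$. A \emph{random relay} has a parameter $\omega=(\alpha,\beta,v)$, uniformly distributed in a nondegenerate compact box in $\mR^2\times\mR^d$ on which $\max\alpha<\min\beta$. Its input is $v\cdot x_t$. The \emph{perturbed} relay has the same parameter and the input $v\cdot\tilde x_t$. We assume that
\[
|v\cdot(x_t-\tilde x_t)|\le\varepsilon\le1
\]
for all $t$ and all $v$ in the box. Constants in this section depend on the boxes and their number, but not on $T$ or the paths.

The switching times may change greatly under the perturbation. The next lemma shows that the points at which the switches occur change little on average.

\begin{lemma}\label{relay}
Fix $0\le s\le t\le T$, $i\in\{0,1\}$ and $k\ge0$. Let $\cE$ be the event that the relay has state $i$ at time $s$ and has exactly $k$ switching times $\tau_1<\dots<\tau_k$ in $(s,t]$. Define $\widetilde\cE$ and $\tilde\tau_l$ in the same way for the perturbed relay. Then
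\[
\mP(\cE\triangle\widetilde\cE)\le c(k+1)\varepsilon,\qquad
\mE\big[1_{\cE\cap\widetilde\cE}\,|x_{\tau_l}-x_{\tilde\tau_l}|\big]\le c(k+1)\sqrt\varepsilon\quad(1\le l\le k).
\]
\end{lemma}

\begin{proof}
We may assume that $\varepsilon$ is small.

\smallskip\noindent$1^\circ$ \emph{Regular parameters.} Fix $v$ and put $I:=v\cdot x$. Let $\chi(\alpha,\beta)$ be the state at time $s$. It is nonincreasing in both variables. Let $r(\alpha,\beta)$ be the greatest length of an increasing sequence of times in $[s,t]$ at which $I$ is alternately $\ge\beta$ and $\le\alpha$, starting with $\ge\beta$ if $i=0$ and with $\le\alpha$ if $i=1$. When $\chi=i$, this is the number of switches in $(s,t]$. The function $r_k:=\min(r,k+1)$ is nondecreasing in $\alpha$ and nonincreasing in $\beta$.

For small $h>0$, call $\omega$ \emph{$h$-regular} if
\[
\chi(\alpha-h,\beta-h)=\chi(\alpha+h,\beta+h),\qquad r_k(\alpha+h,\beta-h)=r_k(\alpha-h,\beta+h).
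\]
Now $\chi$ has at most one jump on each line of direction $(1,1)$, and $r_k$ has at most $k+1$ jumps on each line of direction $(1,-1)$. By Fubini's theorem,
\begin{equation}\label{irregular}
\mP(\omega\text{ is not $h$-regular})\le c(k+1)h.
\end{equation}
Suppose that $\omega$ is $h$-regular and that $J$ is an input with $|J-I|\le h$. By monotonicity, $J$ produces the state $i$ at time $s$ and exactly $k$ switches in $(s,t]$ if and only if $I$ does. Taking $h=\varepsilon$ gives the first estimate.

\smallskip\noindent$2^\circ$ \emph{Comparison of two inputs.} Assume that the $l$th switch is a switch on. Let $\omega\in\cE$ be $h$-regular. Let $J,J'$ be inputs within $h$ of $I$, with $l$th switching times $\sigma,\sigma'$ in $(s,t]$. We claim that
\begin{equation}\label{order}
\sigma\le\sigma'\quad\Longrightarrow\quad J'_\sigma\le\beta.
\end{equation}
Otherwise $\sigma<\sigma'$, and the relay driven by $J'$ is on at time $\sigma$, having made $l'<l$ switches. Take the first $l$ switching times for $J$, followed by the last $k-l'$ for $J'$. This sequence shows that $r(\alpha+h,\beta-h)>k$, contrary to regularity.

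\smallskip\noindent$3^\circ$ \emph{Translation of the parameter.} Put $h:=\sqrt\varepsilon$, and fix a unit vector $e\in\mR^d$ and $a\in[-1,1]$. Write $\xi:=e\cdot x_{\tau_l}$ and $\tilde\xi:=e\cdot x_{\tilde\tau_l}$, and set
\[
\omega^+:=(\alpha+ha,\ \beta+ha,\ v+he).
\]
Suppose that $\omega\in\cE$ is $3h$-regular, that $\omega^+$ is in the box, and that $\xi(\omega)>a+h$. The relay with parameter $\omega^+$, perturbed or not, acts as a relay with thresholds $\alpha,\beta$ and an input $J$ satisfying
\[
|J-I-h(e\cdot x-a)|\le h^2.
\]
In particular $|J-I|\le3h$, and so $\omega^+\in\cE\cap\widetilde\cE$. Let $\sigma$ be the $l$th switching time for $J$, and let $\tau:=\tau_l(\omega)$. Since $J_\tau>I_\tau=\beta$, \eqref{order} gives $\sigma<\tau$. A second application of \eqref{order} gives $I_\sigma\le\beta=J_\sigma$, and hence $e\cdot x_\sigma\ge a-h$. So both $\xi(\omega^+)$ and $\tilde\xi(\omega^+)$ are at least $a-h$.

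Translations preserve Lebesgue measure, and $\omega^+$ leaves the box with probability at most $ch$. Together with \eqref{irregular}, this yields
\[
\mP\big(\cE\cap\widetilde\cE,\ \xi>a+h\big)\le\mP\big(\cE\cap\widetilde\cE,\ \min(\xi,\tilde\xi)\ge a-h\big)+c(k+1)h.
\]
Integration over $a\in[-1,1]$ gives $\mE[1_{\cE\cap\widetilde\cE}(\xi-\tilde\xi)_+]\le c(k+1)h$. Now sum over the coordinate vectors $e$ and their negatives.

For a switch off, the conclusion of \eqref{order} becomes $J'_\sigma\ge\alpha$, and one uses the opposite translation.
\end{proof}

Next consider finitely many relays. Some are \emph{frozen}, meaning that their states are given functions of time with no common switching times. The others are independent random relays. A random relay, perturbed or not, switches at a prescribed time with probability $0$. So almost surely no two relays switch together.

The \emph{word} on $(s,T]$ consists of the states at time $s$ and the chronological list of the relays that switch in $(s,T]$. Its \emph{length} is the number of switches. The \emph{switching points} are the values of the unperturbed path $x$ at the switching times.

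\begin{lemma}\label{word}
Fix $s\in[0,T]$. Let $\Lambda$ be a matrix-valued function of the word on $(s,T]$ and its switching points. Suppose that for each word of length $k$ we have $|\Lambda|\le w_k$, and that two values of $\Lambda$ for this word differ by at most $w_k$ times the sum of the distances between corresponding switching points. This is required only for configurations which arise when each random relay is either perturbed or not. If $\widetilde\Lambda$ is the value when all the random relays are perturbed, then
\[
\mE|\Lambda-\widetilde\Lambda|\le c\sqrt\varepsilon\,\sum_{k\ge0}(k+1)^4w_k.
\]
\end{lemma}

\begin{proof}
Perturb one relay at a time, conditionally on all the others. If these have $q$ switches, they cut $(s,T]$ into at most $q+1$ intervals, and only lengths $k\ge q$ occur. The word is determined by the initial state of the remaining relay and its number of switches in each interval.

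Apply Lemma~\ref{relay} to each interval, each initial state, and each number of switches up to $k$. The probability that the two words differ and one of them has length $k$ is at most $c(k+1)^3\varepsilon$. On the event that they agree and have length $k$, the sum of the distances between switching points has integral at most $c(k+1)^4\sqrt\varepsilon$. Multiply by $w_k$ and sum.
\end{proof}

\section{A H\"older continuous choice of holomorphic idempotents}

Distances in a compact subset of a manifold are measured through a smooth embedding of the manifold in a Euclidean space. Any two embeddings give equivalent distances on the compact set.

\begin{theorem}\label{selection}
Let $X$ be a complex manifold with a smooth strictly plurisubharmonic function $\rho$. Let $E:X\to\Gr$ be holomorphic, and let $K\subset X$ be compact. Then there is a constant $M$ with the following property. To every holomorphic $f:\mD\to X$ with $f(\mD)\subset K$, one can assign an idempotent $\Pi_f\in(H^\infty)^{n\times n}$ so that $\ran\Pi_f(z)=E(f(z))$ for $z\in\mD$, and
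\[
\|\Pi_f\|_\infty\le M,\qquad\|\Pi_f-\Pi_g\|_\infty\le M\sup_{z\in\mD}\dist(f(z),g(z))^{1/2}.
\]
\end{theorem}

The proof occupies Subsections~4.1--4.4. Constants depend only on $X,\rho,E,K$ and the embedding.

\subsection{Two banks of relays}

The Levi form of $\rho$ is a Riemannian metric on $X$. By Nash's theorem \cite{Nas56}, every smooth Riemannian manifold embeds smoothly and isometrically in some $\mR^d$. We regard $X$ as so embedded. After rescaling $\rho$ and the embedding, $K$ lies in the unit ball.

Let $x:[0,T]\to K$ be continuous, with coordinates $x^i$. A \emph{bank of mesh} $\eta\le1/4$ consists of independent random relays indexed by the integers $(i,j)$, $1\le i\le d$, $|j|\le2/\eta$. For the relay $(i,j)$,
\[
\alpha/\eta\in[j+0.2,\,j+0.3],\qquad\beta/\eta\in[j+0.7,\,j+0.8],
\]
and $v$ ranges over a cube within distance $\eta/20$ of the $i$th coordinate vector. An input for this relay is \emph{admissible} if it stays within $\eta/10$ of $x^i$. The input $v\cdot x$ is admissible. Everything in this subsection and the next holds for all values of the parameters and all admissible inputs.

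The relay $(i,j)$ is on when $x^i\ge(j+0.9)\eta$, and off when $x^i\le(j+0.1)\eta$. Hence there is a point $y_t\in\eta\mathbb{Z}^d$, the \emph{reading} of the bank, such that $(i,j)$ is on exactly when $j\eta<y^i_t$. Moreover $x_t$ lies in the cell $K_{y_t}$, where
\[
K_y:=\{x\in K:\max_i|x^i-y^i|\le\eta\}.
\]
By continuity, $x_t$ also lies in $K_{y_{t-}}$.

When $(i,j)$ switches on, $y^i$ jumps from $j\eta$ to $(j+1)\eta$, and $x^i\ge(j+0.6)\eta$. When it switches off, $y^i$ jumps back, and $x^i\le(j+0.4)\eta$. So at every switching time $u$,
\begin{equation}\label{drop}
|x_u-y_{u-}|^2-|x_u-y_u|^2\ge\eta^2/5.
\end{equation}

We use two independent banks. The \emph{coarse} bank has mesh $\eta_1$, reading $Y_t$, and $R$ relays. We choose $\eta_1$ so small that near each nonempty coarse cell $K_Y$ there is a holomorphic idempotent-valued function $\pi_Y$ with $\ran\pi_Y(x)=E(x)$. Projection along a fixed complementary subspace will do.

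The \emph{fine} bank has mesh $\eta_2<\eta_1/10$ and reading $y_t$. We choose $\eta_2$ so small that near each nonempty fine cell $K_y$ there is a holomorphic function $h_y$ with
\begin{equation}\label{levi}
\big|\re h_y(x)-\rho(x)+|x-y|^2\big|\le\eta_2^2/20,\qquad x\in K_y.
\end{equation}
To see that this is possible, take $a\in K_y$ and holomorphic coordinates $w$ centred at $a$, obtained by translation from a fixed finite atlas. On $K_y$ we have $|w|=O(\eta_2)$. Let $\mathcal L$ be the Levi form of $\rho$ at $a$. Up to errors $O(\eta_2^3)$, uniformly in $y$:
\begin{itemize}
\item $\rho$ is $\mathcal L(w)$ plus the real part of a polynomial in $w$;
\item $|x-a|^2$ is $\mathcal L(w)$, since the embedding is isometric;
\item $|x-y|^2-|x-a|^2=2(a-y)\cdot(x-a)+|a-y|^2$ is real affine in $w$.
\end{itemize}
This proves \eqref{levi} for small $\eta_2$.

From \eqref{drop} and \eqref{levi} we get, at each fine switching time $u$,
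\begin{equation}\label{gain}
\re\,(h_{y_u}-h_{y_{u-}})(x_u)\ge\eta_2^2/10.
\end{equation}
If $t_1<t_2$ are consecutive switching times of one coarse relay, then some coordinate of $x_{t_2}-x_{t_1}$ has modulus at least $\eta_1/5>2\eta_2$. So there is a fine switch in $(t_1,t_2]$. It follows that
\begin{equation}\label{count}
\begin{array}{l}
\text{if $(s,t]$ contains $k$ fine switching times,}\\
\text{then $[s,t]$ contains at most $R(k+1)$ coarse ones.}
\end{array}
\end{equation}

\subsection{Construction along a path}

The idempotent $\pi_{Y_t}(x_t)$ has the right range, but it jumps. We will cancel each jump by a term which is carried along the path and damped.

For $x\in K$, let $\mathcal N(x)$ be the space of matrices $V$ with $\ran V\subset E(x)\subset\ker V$. The idempotents with range $E(x)$ form an affine space parallel to $\mathcal N(x)$. For a coarse switching time $s$, put
\[
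V(s,s):=(\pi_{Y_s}-\pi_{Y_{s-}})(x_s)\in\mathcal N(x_s).
\]
For $t$ between a coarse switching time $u\ge s$ and the next one (or $T$), define recursively
\[
V(s,t):=\pi_{Y_u}(x_t)\,V(s,u)\,\big(I-\pi_{Y_u}(x_t)\big).
\]
This is consistent at $t=u$. So $V(s,t)$ is continuous in $t$ and belongs to $\mathcal N(x_t)$.

For a constant $A>0$, define
\[
\Theta(s,t):=\exp\Big(A\Big[h_{y_t}(x_t)-h_{y_s}(x_s)-\sum_{s<u\le t}(h_{y_u}-h_{y_{u-}})(x_u)\Big]\Big).
\]
This too is continuous in $t$, and $\Theta(s,s)=1$. Finally, set
\begin{equation}\label{formula}
\Pi_t:=\pi_{Y_t}(x_t)-\sum_{0<s\le t}\Theta(s,t)V(s,t),
\end{equation}
where $s$ runs over the coarse switching times. Then $\Pi_t$ is an idempotent with range $E(x_t)$, and it is continuous in $t$. Between consecutive switching times of the two banks, it is a holomorphic function of $x_t$, determined by the path up to the earlier time.

Suppose that $(s,t]$ contains $k$ fine switching times. By \eqref{gain}, $|\Theta(s,t)|\le c_Ae^{-A\eta_2^2k/10}$. By \eqref{count}, $V(s,t)$ is a product of at most $2R(k+1)+1$ factors. Each factor is bounded and Lipschitz in its argument, with a constant $\Gamma\ge1$ which does not depend on $A$. Fix $A$ so that $\Gamma^{2R}e^{-A\eta_2^2/10}\le1/2$. Then we have:
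\begin{itemize}
\item[(P1)] $|\Theta(s,t)V(s,t)|\le c\,2^{-k}$.
\item[(P2)] Two such terms with the same sequence of readings differ by at most $c\,2^{-k}$ times the sum of the distances between the corresponding points of evaluation.
\end{itemize}
For (P2), we have used $|e^a-e^b|\le|a-b|\max(|e^a|,|e^b|)$. By \eqref{count}, at most $R$ terms of \eqref{formula} have the same $k$. Hence
\begin{equation}\label{bounded}
|\Pi_t|\le c.
\end{equation}

\subsection{Verification of the H\"older estimate}

Let $\Pi_T[x]$ be the matrix \eqref{formula} at time $T$, with the inputs $v\cdot x$. We claim that for two continuous paths $x,\tilde x:[0,T]\to K$,
\begin{equation}\label{pathwise}
\mE\big|\Pi_T[x]-\Pi_T[\tilde x]\big|\le c\sqrt\varepsilon,\qquad\varepsilon:=2\max_t|x_t-\tilde x_t|.
\end{equation}
The expectation is over the parameters of the relays. By \eqref{bounded}, we may assume that $\varepsilon\le\eta_2/10$. Then the perturbed and the unperturbed inputs are admissible for both paths. We pass from $\Pi_T[\tilde x]$ to $\Pi_T[x]$ in three steps.

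\smallskip\noindent$1^\circ$ Keep all relays perturbed, but evaluate \eqref{formula} along $x$ instead of $\tilde x$. By (P2) and \eqref{count}, the change is at most $c\varepsilon\sum_k(k+1)2^{-k}$.

\smallskip\noindent$2^\circ$ Condition on the coarse bank, and remove the perturbation from the fine bank. Let $s$ be the $l$th coarse switching time, counted back from $T$. Then $s$ and $V(s,T)$ are fixed, and $\Theta(s,T)V(s,T)$ is a function of the word of the fine bank on $(s,T]$ and its switching points. By \eqref{count}, only lengths $k$ with $R(k+1)\ge l$ occur. Apply Lemma~\ref{word} with $w_k=c\,2^{-k}$ for these $k$, and sum over $l$. The mean change is at most $c\sqrt\varepsilon\sum_k(k+1)^52^{-k}$.

\smallskip\noindent$3^\circ$ Freeze the fine bank, and remove the perturbation from the coarse bank. Let $t_1>\dots>t_q$ be the fine switching times, and put $t_0:=T$, $t_{q+1}:=0$. For $0\le j\le q$, let $\Lambda_j$ be the sum of the terms $\Theta(s,T)V(s,T)$ with $s\in(t_{j+1},t_j]$. Almost surely there are at most $R$ of these, and each has $k=j$ in (P1) and (P2).

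The sum $\Lambda_j$ is a function of the word of both banks on $(t_{j+1},T]$ and its switching points. This word has length at most $j+R(j+1)$. By Lemma~\ref{word}, the mean change in $\Lambda_j$ is at most $c\sqrt\varepsilon\,(j+1)^52^{-j}$, which is summable. The remaining term $\pi_{Y_T}(x_T)$ changes with probability at most $c\varepsilon$, by Lemma~\ref{relay} with $s=t=T$. This proves \eqref{pathwise}.

\subsection{Passage to the disk}

Suppose first that $f$ is holomorphic near $\overline\mD$, with $f(\overline\mD)\subset K$. Let $B_t$ be a planar Brownian motion started at $0$ and independent of the relays, and let $T$ be its exit time from $\mD$. Apply the construction to $x_t:=f(B_t)$.

For fixed parameters, the switching times are stopping times, and there are finitely many on each path. Between two of them, $B_t^j\Pi_t$ is a holomorphic function of $B_t$, determined by the past. So $B_t^j\Pi_t$ is a continuous local martingale by It\^o's formula, and it is bounded by \eqref{bounded}. Thus
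\[
\mE[B_T^j\Pi_T]=0,\qquad j\ge1.
\]
Since $B_T$ is uniformly distributed on $\mT$, the function
\[
\Pi^0_f(\zeta):=\mE[\Pi_T\mid B_T=\zeta]
\]
belongs to $(H^\infty)^{n\times n}$. Here we average over the parameters as well. Using the same Brownian motion for all $f$, we see from \eqref{bounded} and \eqref{pathwise} that $f\mapsto\Pi_f^0$ satisfies both estimates of the theorem.

Averaging preserves affine spaces, so $\Pi^0_f$ is an idempotent with range $E\circ f$ almost everywhere on $\mT$. Let $\pi(z)$ be the projection onto $E(f(z))$ along $E(f(0))^\perp$, which is meromorphic near $\overline\mD$. The identities $\pi\Pi^0_f=\Pi^0_f$ and $\Pi^0_f\pi=\pi$ extend from $\mT$ to $\mD$ by boundary uniqueness. So $\Pi^0_f(z)$ is an idempotent with range $E(f(z))$ away from the poles of $\pi$, and by continuity everywhere in $\mD$.

For general $f$, let $f_j(z):=f((1-1/j)z)$. Define $\Pi_f$ as the locally uniform limit of $\Pi^0_{f_j}$ along a free ultrafilter on $\mathbb N$, the same for all $f$. The limit exists by Montel's theorem, and all the asserted properties pass to it. This proves Theorem~\ref{selection}.\qed

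\subsection{The H\"older corona theorem}

\begin{theorem}\label{corona}
Let $n>m\ge1$ and $0<\delta<1$. There is a constant $c=c(n,m,\delta)$ with the following property. To every $G\in(H^\infty)^{n\times m}$ with $\delta^2I\le G^*G\le I$ in $\mD$, one can assign $L_G\in(H^\infty)^{m\times n}$ so that
\[
L_GG=I,\qquad\|L_G\|_\infty\le c,\qquad\|L_{G_1}-L_{G_2}\|_\infty\le c\,\|G_1-G_2\|_\infty^{1/2}.
\]
\end{theorem}

\begin{proof}
Apply Theorem~\ref{selection} to the manifold $X$ of injective $n\times m$ matrices, with $\rho(x)=\operatorname{tr}x^*x$, $E(x)=\ran x$ and $K=\{x:\delta^2I\le x^*x\le I\}$. Put $L_G:=G^+\Pi_G$. Then $L_GG=I$ and $GL_G=\Pi_G$. The latter identity shows that $L_G$ is holomorphic, because $G$ has local holomorphic left inverses. The estimates follow since $x\mapsto x^+$ is bounded and Lipschitz on $K$.
\end{proof}

For $m=1$, the first two assertions are Carleson's theorem \cite{Car62}. The memory in \eqref{formula} cannot be replaced by a holomorphic formula $L_G(z)=s(G(z))$. Indeed, a holomorphic solution of $s(x)x=1$ on the shell $\delta<|x|<1$ would extend to $x=0$ by Hartogs' theorem.

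\section{A lemma on uniformly continuous maps into $H^\infty$}

For $0<\varepsilon<1$, let $\cQ_\varepsilon$ be the set of polynomials $Q$ with
\[
Q(0)=0,\qquad\|Q\|_\infty\le1,\qquad\dist_{L^\infty(\mT)}(\overline Q,H^\infty)\le\varepsilon.
\]
A function in $zH^\infty$ has mean value $0$, but this says nothing about its values on a small set, such as the set where $|Q|$ is near $1$. The next lemma shows that uniform continuity does give information there. The proof rests on the unboundedness of harmonic conjugation, which is also behind the example (G2) in \cite[Section~7]{FS12}.

\begin{lemma}\label{blind}
Let $\Psi:\cQ_\varepsilon\to zH^\infty$ be bounded and uniformly continuous for the supremum norms, and let $\theta>0$. Then there is $Q\in\cQ_\varepsilon$ such that
\[
|Q|>1-\theta\quad\text{and}\quad\re\Psi(Q)>-\theta
\]
on a subset of $\mT$ of positive measure.
\end{lemma}

\begin{proof}
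Put $\eta:=\varepsilon/e^2$. We will choose an integer $J$, a number $\lambda\ge1$ and an integer $N$, all large, in this order. For $k\ge1$, set $l_k:=(10N)^{2k-1}$ and $n_k:=(10N)^{2k}$.

\smallskip\noindent$1^\circ$ \emph{A family in $\cQ_\varepsilon$.} On $\mT$, define $M_0:=0$ and
\[
d_k:=\eta(1-|M_{k-1}|^2)z^{n_k},\qquad M_k:=M_{k-1}+d_k.
\]
By induction, $|M_k|\le1$, the spectrum of $d_k$ lies in $[0.98n_k,1.02n_k]$, and that of $M_k$ lies in $[1,2n_k]$. So $d_k$ is orthogonal to $M_{k-1}$, and the numbers $\epsilon_k:=\int(1-|M_k|^2)$ satisfy $\epsilon_k\le\epsilon_{k-1}-\eta^2\epsilon_{k-1}^2$. Hence $\epsilon_J\le1/(\eta\sqrt J)$.

Let $\sigma_N$ denote the Fej\'er mean of degree $N$. Given real continuous functions $X_1,\dots,X_J$ on $\mT$, put
\[
\phi_k:=\min\Big(1,\frac{|X_k|}\lambda\Big),\qquad b_k(z):=\frac{(\sigma_N\phi_k)(z^{l_k})}{1+J\int\phi_k},\qquad A_k:=b_1\cdots b_k,
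\]
and $Q:=\sum_{k=1}^JA_kd_k$. Note that $0\le b_k\le1$ and $\int b_k\le1/J$. The map $(X_k)\mapsto Q$ is Lipschitz in the supremum norms, with a constant depending only on $J$.

The spectrum of $A_kd_k$ lies in $[1,2n_k]$, so $Q$ is a polynomial vanishing at $0$. With $A_{J+1}:=0$, we have $Q=\sum_k(A_k-A_{k+1})M_k$. Thus $|Q|\le1$, and
\begin{equation}\label{large}
1-|Q|\le1-|M_J|^2+2\sum_k(1-b_k).
\end{equation}

Let $O_k$ be the outer function with modulus $\exp(\int b_k-b_k)$ and $O_k(0)=1$. It is a function of $z^{l_k}$. Since $l_{k+1}>2n_k$, the function
\[
h:=\sum_kA_k\overline{d_k}\Big(1-\prod_{j>k}O_j\Big)
\]
belongs to $H^\infty$. Writing $s_k:=\sum_{j>k}b_j$, we get
\[
|\overline Q-h|\le e\eta\sum_kb_ke^{-s_k}\le e^2\eta\sum_k\int_{s_k}^{s_{k-1}}e^{-s}\,ds\le\varepsilon.
\]
Hence $Q\in\cQ_\varepsilon$.

\smallskip\noindent$2^\circ$ \emph{A Gaussian identity.} Let $\ell:=\sum_{j=1}^N1/j$. For $\xi=(\xi_{kj})\in\mC^{J\times N}$, put
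\[
X_k^\xi(z):=\re\sum_{j}\frac{\xi_{kj}z^j}{\sqrt{j\ell}},\qquad Z^\xi(z):=\sum_{k,j}\frac{\xi_{kj}z^{jl_k}}{\sqrt{j\ell}},
\]
and let $Q_\xi$ be the polynomial built from the $X_k^\xi$. Take the real and imaginary parts of the $\xi_{kj}$ to be independent standard Gaussian variables.

For $\zeta\in\mT$, let $u=u(\zeta):=(\overline\zeta{}^{\,jl_k}/\sqrt{j\ell})_{k,j}$. In the real inner product, $u$ and $iu$ are orthogonal and have length $\sqrt J$, and $Z^\xi(\zeta)=\langle\xi,u\rangle+i\langle\xi,iu\rangle$. Moreover,
\[
X_k^u(\zeta^{l_k}e^{it})=r(e^{it}):=\frac1\ell\sum_{j=1}^N\frac{\cos jt}j,\qquad
\big|X_k^{iu}(\zeta^{l_k}e^{it})\big|=\frac1\ell\Big|\sum_{j=1}^N\frac{\sin jt}j\Big|\le\frac2\ell.
\]

Fix $0<a<1$, and write $\psi(\xi):=\Psi(Q_\xi)(a\zeta)$. A translation of the Gaussian measure gives
\[
\mE\big[\psi(\xi)e^{\lambda Z^\xi(\zeta)}\big]=e^{\lambda^2J/2}\,\mE\big[\psi(\xi+\lambda u)e^{i\lambda\langle\xi,iu\rangle}\big].
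\]
Decompose $\xi=\xi'+g\,iu/\sqrt J$, where $\xi'\perp iu$ and $g$ is a standard real Gaussian variable independent of $\xi'$. Replacing $\xi$ by $\xi'$ changes each $X_k$ by at most $2|g|/\ell$. Since $\Psi$ is bounded and uniformly continuous,
\[
\mE|\psi(\xi+\lambda u)-\psi(\xi'+\lambda u)|\to0\quad\text{as }N\to\infty,
\]
uniformly in $\zeta$ and $a$. As $\mE e^{i\lambda\sqrt Jg}=e^{-\lambda^2J/2}$, we obtain
\[
\mE\big[\psi(\xi)e^{\lambda Z^\xi(\zeta)}\big]=\mE\,\psi(\xi+\lambda u)+o(1).
\]
The left side has integral $0$ over $\zeta\in\mT$, by the mean value property.

Let $\mE^*$ denote expectation when $\zeta$ is uniform on $\mT$ and $Q:=Q_{\xi+\lambda u(\zeta)}$. The law of $(\xi+\lambda u(\zeta),\zeta)$ is absolutely continuous on $\mC^{J\times N}\times\mT$. So we may let $a\nearrow1$, and get
\begin{equation}\label{mean}
\mE^*\,\Psi(Q)(\zeta)\to0\quad\text{as }N\to\infty.
\end{equation}

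\smallskip\noindent$3^\circ$ \emph{The size of $Q(\zeta)$.} From the definition of $b_k$,
\[
1-b_k(\zeta)\le\big(\sigma_N|1-X_k/\lambda|\big)(\zeta^{l_k})+J\int|X_k|/\lambda.
\]
Under $\mE^*$, we have $X_k=X_k^\xi+\lambda X_k^u$, and $X_k^\xi$ has variance $1$ at each point. Also $r\le1$, $\sigma_N(1-r)(1)\le1/\ell$ and $\|r\|_{L^2}\le1/\ell$. By \eqref{large},
\[
\mE^*\big(1-|Q(\zeta)|\big)\le\frac1{\eta\sqrt J}+2J(J+1)\Big(\frac1\lambda+\frac1\ell\Big).
\]
So we can choose $J$ and $\lambda$ to make the probability of $|Q(\zeta)|\le1-\theta$ as small as we wish, for all large $N$. If the lemma failed, the boundedness of $\Psi$ would then give $\mE^*\re\Psi(Q)(\zeta)\le-\theta/2$ for all large $N$. This contradicts \eqref{mean}.
\end{proof}

\section{The conditions (C1)--(C4) are equivalent}

Let $G_0:=\left[\begin{smallmatrix}0\\ I\end{smallmatrix}\right]\in\mC^{n\times m}$. Let $F$ be an $n\times m$ polynomial matrix which is injective on $\overline\mD$ and has $F(0)=G_0$. Its two blocks are right coprime over $H^\infty$, and they define a strictly causal rational plant $P_F$ with graph $\ran F(z)$. The same holds for $F\circ Q$ whenever $Q\in\cQ_\varepsilon$.

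\begin{lemma}\label{char}
Let $F$ be as above, and let $\gamma>0$. Suppose that one of the following holds.
\begin{itemize}
\item[(i)] $P_F$ has a controller with margin at least $\gamma$.
\item[(ii)] For some $\mu_0<1$, there is a uniformly continuous design with margin at least $\gamma$ on those plants $P_{F\circ Q}$, $Q\in\bigcup_\varepsilon\cQ_\varepsilon$, which have $\opt>\mu_0$.
\end{itemize}
Then $\int\log\det(F^*F)\le2m\log(1/\gamma)$.
\end{lemma}

\begin{proof}
By the Fej\'er--Riesz theorem, there is a polynomial $\varphi$ without zeros in $\overline\mD$ such that $\varphi(0)>0$ and $|\varphi|^2=\det(F^*F)$ on $\mT$. We must show that $\varphi(0)\le\gamma^{-m}$. For matrices $G\in\mC^{n\times m}$ and $L\in\mC^{m\times n}$, we will use
\begin{equation}\label{det}
|\det(LG_0)|\,\det(G^*G)^{1/2}=\det\big((GLG_0)^*GLG_0\big)^{1/2}\le|GL|^m.
\end{equation}

In case (i), the closed loop matrix is $FL$, where $L$ is bounded and holomorphic and $LF=I$. By \eqref{det}, $|\varphi\det(LG_0)|\le\gamma^{-m}$ on $\mT$. Now evaluate at $0$.

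In case (ii), we first check that $\opt(P_{F\circ Q})>\mu_0$ for all $Q\in\cQ_\varepsilon$, if $\varepsilon$ is small. Approximate $F(w)^+$ uniformly on $\overline\mD$ by a matrix polynomial $q(w,\overline w)$. For $Q\in\cQ_\varepsilon$, take $h\in H^\infty$ with $\|h-\overline Q\|_\infty\le2\varepsilon$. With a suitable choice of $q$, and then of $\varepsilon$, the holomorphic matrix $L_0:=q(Q,h)$ is as close as we wish to $(F\circ Q)^+$ on $\mT$, uniformly in $Q$. Then $L_0(F\circ Q)$ is invertible over $H^\infty$, and the idempotent
\[
(F\circ Q)\big(L_0(F\circ Q)\big)^{-1}L_0
\]
is close on $\mT$ to an orthogonal projection. Its norm is thus close to $1$, and Lemma~\ref{basic}(iii) gives the claim.

Let $H_Q$ be the closed loop matrix which the design produces for $P_{F\circ Q}$. By Lemma~\ref{basic}(i), $Q\mapsto P_{F\circ Q}$ is Lipschitz for $d_\nu$. So by parts (i) and (ii) of that lemma, $Q\mapsto H_Q$ is bounded and uniformly continuous on $\cQ_\varepsilon$. The same is then true of the holomorphic left inverse $L_Q:=(F\circ Q)^+H_Q$ of $F\circ Q$, and of
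\[
\Psi(Q):=(\varphi\circ Q)\det(L_QG_0)-\varphi(0)\in zH^\infty.
\]
By Lemma~\ref{blind} and \eqref{det}, for each $\theta>0$ there is $w$ with $1-\theta<|w|\le1$ and
\[
\varphi(0)-\theta\le\gamma^{-m}\,\frac{|\varphi(w)|}{\det(F(w)^*F(w))^{1/2}}.
\]
The fraction tends to $1$ as $\theta\searrow0$.
\end{proof}

We also need Poletsky's theorem \cite{Pol91}. It states that if $\chi$ is a continuous real function on a connected open set $\Omega\subset\mC^k$, then
\[
u(x):=\inf\Big\{\int\chi\circ F:\ F\text{ holomorphic near }\overline\mD,\ F(\overline\mD)\subset\Omega,\ F(0)=x\Big\}
\]
is plurisubharmonic or identically $-\infty$. By Taylor approximation, it suffices to take polynomials $F$ in the infimum.

\begin{theorem}\label{main}
For every connected compact set $K\subset\Gr$ containing $E_0$, the conditions {\rm(C1)--(C4)} are equivalent.
\end{theorem}

\begin{proof}
Assume (C1). Let $X\supset K$ be an open set carrying a smooth strictly plurisubharmonic function, and choose an open $U\supset K$ with $\overline U\subset X$. Apply Theorem~\ref{selection} to $\overline U$, with $E$ the inclusion map. For $P\in\mS_0(U)$, Lemma~\ref{basic}(iii) gives a controller $\Phi(P)$ with $H(P,\Phi(P))=\Pi_{E_P}$. This design has margin at least $1/M$. By Lemma~\ref{basic},
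\[
d_\nu(\Phi(P_1),\Phi(P_2))\le\|\Pi_{E_{P_1}}-\Pi_{E_{P_2}}\|_\infty\le M\,d_\infty(P_1,P_2)^{1/2}\le M^2d_\nu(P_1,P_2)^{1/2}.
\]
So (C2) holds. Clearly (C2) implies both (C3) and (C4).

Now assume (C3) or (C4). We may replace $U$ by its component containing $K$. The set $\Omega$ of injective matrices $G\in\mC^{n\times m}$ with $\ran G\in U$ is then open and connected. Put $\psi(G):=\log\det(G^*G)$, and let $u$ be the function in Poletsky's theorem for $\chi=-\psi$. Lemma~\ref{char} gives $u(G_0)\ge2m\log\gamma$ for some $\gamma>0$. So $u$ is plurisubharmonic and locally integrable.

For invertible $T\in\mC^{m\times m}$, we have $u(GT)=u(G)-2\log|\det T|$. Hence $u(G)+\psi(G)=v(\ran G)$ for a locally integrable function $v$ on $U$. Let $\vartheta$ be a smooth probability density on the unitary group of $\mC^n$, supported close to the identity, and set
\[
\rho(E):=\int v(WE)\,\vartheta(W)\,dW,
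\]
where $dW$ is Haar measure. The group acts transitively on $\Gr$, so $\rho$ is smooth near $K$. Since $\psi(WG)=\psi(G)$, the function
\[
\rho(\ran G)-\psi(G)=\int u(WG)\,\vartheta(W)\,dW
\]
is plurisubharmonic. Each point of $\Gr$ is the centre of a chart $A\mapsto\ran W\left[\begin{smallmatrix}A\\ I\end{smallmatrix}\right]$ with $W$ unitary. In this chart, $\psi=\log\det(I+A^*A)$ has positive definite Levi form at $A=0$. Hence $\rho$ is strictly plurisubharmonic, and (C1) holds.
\end{proof}

\section{Examples, and the role of the coprime factors}

Condition (C1) holds when $K$ lies in a Stein open subset of $\Gr$. It fails for $K=\Gr$, because a strictly plurisubharmonic function cannot attain a maximum. So Theorem~\ref{main} has the following consequence.

\begin{corollary}\label{none}
Let $p,m\ge1$ and $\mu_0<1$. There is no uniformly continuous design on the strictly causal rational $p\times m$ plants with $\opt>\mu_0$.
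\end{corollary}

\subsection{A computational example}

Let $p=m=1$, $a>0$ and $\mu_0<1$. Consider the polynomial plants with
\[
P(0)=0,\qquad\|P\|_\infty\le a,\qquad\opt(P)>\mu_0.
\]
The constant design $\Phi=0$ has margin at least $(1+a^2)^{-1/2}$. Now take $F(z)=\left[\begin{smallmatrix}az\\ 1\end{smallmatrix}\right]$, so that $P_{F\circ Q}=aQ$. By Lemma~\ref{char}, the margin $\gamma$ of any uniformly continuous design satisfies $1+a^2\le\gamma^{-2}$. So the best margin of such a design is exactly $(1+a^2)^{-1/2}$, however close $\mu_0$ is to $1$, and it is attained by leaving the loop open.

\subsection{Designs based on coprime factors}

Let $0<\mu_0<1$, and let $P$ be strictly causal with $\opt(P)>\mu_0$. Its normalized matrix $G$ is unique if we require $D(0)>0$. It has a left inverse of norm at most $1/\mu_0$, and so $\mu_0^2I\le G^*G\le I$ in $\mD$. Applying Lemma~\ref{basic} to the idempotents $GL_G$ from Theorem~\ref{corona}, we obtain a design on all these plants such that
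\[
d_\nu(\Phi(P_1),\Phi(P_2))\le c\,\|G_1-G_2\|_\infty^{1/2}.
\]
By Corollary~\ref{none}, the right side cannot be replaced by any modulus of continuity in $d_\nu(P_1,P_2)$. Thus approximate normalized coprime factors suffice to determine a robust controller approximately, whereas an approximation of the plant in the $\nu$-metric does not.

We have not tried to optimize the constants in Theorem~\ref{corona}, and we do not know whether the exponent $1/2$ can be improved.

\end{document}
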